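\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{condR}{Condition R}
\newtheorem*{condG}{Condition G}

\title{A Short Proof of Asymptotic Normality for the\\ Automatically Debiased Dose-Response Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \citet{klosin}: the automatically debiased estimator of a continuous treatment effect is asymptotically normal, and its variance estimator is consistent. One argument gives the Lasso rate in the dense regime and in the sparse regime, for every sparsity exponent. One three-term identity then gives normality and variance consistency together. Beyond elementary facts we use only the inequalities of Hoeffding and Bernstein and Lyapunov's central limit theorem. We also write out the regularity and growth conditions that the original statement leaves implicit.
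\end{abstract}

\section{Introduction}

This paper gives a simpler proof of the main theorem of \citet{klosin}. The theorem concerns the average outcome at a fixed level $t$ of a continuous treatment. Klosin estimates it with the kernel-localized debiased moment studied by \citet{cl}, and learns the inverse of the conditional treatment density directly by a weighted Lasso. The theorem says that the estimator is asymptotically normal at rate $\sqrt{nh}$ and that its variance is consistently estimated.

The original proof has two stages. The first bounds the entries of a weighted Gram matrix and then imports two theorems of \citet{auto}, one for a dense regime and one for a sparse regime. The sparse theory involves an auxiliary population Lasso, a bound on the largest eigenvalue, and restricted eigenvalues at two supports. The second stage bounds six remainder terms and treats the variance separately. The most economical second stage we know is that of \citet{simple}. It takes the first-stage rates as given, and it needs a separate theorem for the variance, which assumes fourth moments and a uniformly bounded estimated weight.

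We shorten both stages.
\begin{enumerate}
\item We compare the Lasso directly with the approximating vector supplied by the assumptions. Both regimes reduce to the same scalar inequality, $D\le C\sqrt{\nu D}+o(1)D$, where $D$ bounds the error and $\nu$ is the desired rate. There is no population Lasso, no largest eigenvalue, and no concentration of the Gram matrix.
\item We follow the sum and the sum of squares of each remainder at the same time. The awkward term for the variance is the product of the two nuisance errors. Normality already uses a bound on its $\ell_1$ norm across observations, and the $\ell_2$ norm is smaller. Variance consistency therefore needs no further remainder estimate and no trimming.
\end{enumerate}

The sparse regime of \citet{klosin} allows every exponent $\xi>0$. The usual entrywise passage from a population to a sample restricted eigenvalue needs $\xi>1/2$. A standard tool beyond that range is the theory of \citet{rz}, used for example by \citet{bradic}. We use instead a one-sided comparison of norms, Lemma~\ref{lem:compare}, which we prove in full. It is a weighted, constant-factor relative of Theorem~3.1 of \citet{hr}; see also \citet{sst} and \citet{bdjr}. We take Maurey sampling at dyadic scales from Haviv and Regev, and the averaging of level-set indicators from the margin bound of \citet{sfbl}. Because we can afford to lose a constant, each scale is handled alone and no chaining is needed.

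The remaining ingredients are standard. The Lasso basic inequality is used as in \citet{brt}. \citet{local} already combine slow and fast rates in one bound for a related estimator. Splitting a cross-fitted score into oracle, linear and product terms is the usual practice in debiased machine learning \citep{dml,simple}. Our contribution is the short route through these ideas.

Sections~\ref{sec:setup}--\ref{sec:learning} describe the parameter and the estimator. Section~\ref{sec:normal} states the assumptions and results. Section~\ref{sec:examples} illustrates the implicit conditions, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Setup}\label{sec:setup}

\subsection{Notation}

The observations $W_i=(X_i,T_i,Y_i)$, $i\le n$, are independent copies of $W=(X,T,Y)$. The real treatment $T$ has conditional density $f(\tau|x)$. Given $T=\tau$ and $X=x$, the outcome has mean $\gamma_0(\tau,x)$ and variance $\sigma^2(\tau,x)$.

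The level $t$ is fixed throughout, and $\gamma_0$ without arguments means $\gamma_0(t,X)$. For a kernel $K$ and a bandwidth $h=h_n$, put
\[
\alpha_0=\frac1{f(t|X)},\qquad
w=\frac1hK\Big(\frac{T-t}h\Big),\qquad
e=Y-\gamma_0(T,X),\qquad
\Delta=\gamma_0(T,X)-\gamma_0(t,X).
\]
We write $|\cdot|_q$ for the $\ell_q$ norm and $\|g\|^2=\int g^2\,dP_X$, so the norm of an estimated function is random. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Inequalities are asserted for all large $n$. ``With high probability'' means with probability tending to one.

\subsection{Parameter of Interest}

The target is the average dose-response function at $t$,
\[
\beta_t=\E[\gamma_0(t,X)].
\]

\section{Identification}

Assumptions~\ref{a:id}--\ref{a:gamma} are numbered as in \citet{klosin}. Each is the same as, or weaker than, its counterpart there.

\begin{assumption}[Identification]\label{a:id}
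The potential outcome $Y(t)$ is independent of $T$ given $X$, and $Y=Y(t)$ when $T=t$. Moreover $f(t|x)\ge c$ for all $x$.
\end{assumption}

The first sentence serves only to interpret $\beta_t$ as $\E[Y(t)]$. The proofs use only the second, which makes $\alpha_0$ bounded.

\section{Learning Problem}\label{sec:learning}

\subsection{Debiased Moment}

For functions $\gamma,\alpha$ of the covariates, let
\[
\psi(W,\beta,\gamma,\alpha)=\gamma(X)-\beta+w\,\alpha(X)\{Y-\gamma(X)\}.
\]

\subsection{Estimation}

Split the indices into a fixed number $L\ge2$ of folds $I_\ell$ of comparable size. Let $b(x)\in\R^p$ be a dictionary, which may depend on $n$.

\paragraph{Stage 1} Fix $\ell$, and let $\Pn$ denote the average over the $N\ge cn$ observations outside $I_\ell$. From these observations compute an estimate $\hat\gamma_\ell$ of $\gamma_0(t,\cdot)$, and $\hat\alpha_\ell=b'\hat\rho$, where
\begin{equation}\label{eq:lasso}
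\hat\rho\in\operatorname*{argmin}_{\rho\in\R^p}\ \Big\{\Pn[w(b'\rho)^2]-2\Pn[b'\rho]+2r|\rho|_1\Big\}.
\end{equation}
Any measurable choice of minimizer is allowed. We show that a minimizer exists with high probability; when none does, set $\hat\rho=0$.

\paragraph{Stage 2} The estimator and its variance estimator are
\[
\hat\beta_t=\frac1n\sum_{\ell}\sum_{i\in I_\ell}\psi(W_i,0,\hat\gamma_\ell,\hat\alpha_\ell),
\qquad
\hat V_t=\frac hn\sum_{\ell}\sum_{i\in I_\ell}\psi(W_i,\hat\beta_t,\hat\gamma_\ell,\hat\alpha_\ell)^2 .
\]

\section{Asymptotic Normality}\label{sec:normal}

The original proof uses second-order Taylor expansions and a central limit theorem, but its statement lists no conditions for them. We use the following.

\begin{condR}[Regularity]\leavevmode
\begin{enumerate}
\item $K$ is a bounded symmetric probability density with $\mu_2=\int u^2K(u)\,du<\infty$.
\item $\|\gamma_0\|<\infty$, each $\sigma^2(\cdot,x)$ is continuous at $t$, and $\E[|e|^q\mid T=\tau,X=x]\,f(\tau|x)\le C$ for some $q\in(2,4]$.
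\item $f(\cdot|x)$ and $\gamma_0(\cdot,x)$ are twice differentiable on a fixed open interval $\mathcal N$ centered at $t$. There is a function $H\ge1$ with $\E[H(X)^5]<\infty$ such that $F_j(\tau,x)=\{\gamma_0(\tau,x)-\gamma_0(t,x)\}^jf(\tau|x)$ satisfies
\[
\sup_{\tau}|F_j(\tau,x)|+\sup_{\tau\in\mathcal N}|\partial_\tau^2F_j(\tau,x)|\le CH(x)^j,\qquad j=0,1,2.
\]
\end{enumerate}
\end{condR}

Part 1 covers the Gaussian and Epanechnikov kernels. Part 3 holds with $H=1$ if $f$, $\gamma_0$ and their first two derivatives in $\tau$ are bounded. We allow unbounded $H$ in order to include the distribution used in Klosin's simulations. The asymptotic bias and variance are
\[
B_t=\mu_2\,\E\Big[\tfrac12\partial_t^2\gamma_0(t,X)+\partial_t\gamma_0(t,X)\frac{\partial_tf(t|X)}{f(t|X)}\Big],
\qquad
V_t=\E\Big[\frac{\sigma^2(t,X)}{f(t|X)}\Big]\int K(u)^2du .
\]
The numerator in $V_t$ is printed as $var[\gamma(t,X)]$ in \citet{klosin}. It must be read as the conditional variance of $Y$, as in \citet{cl}.

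\begin{lemma}[Kernel moments]\label{lem:kernel}
Under Assumption~\ref{a:id} and Condition R, as $h\to0$ we have $0\le hw\le C$ and
\begin{gather}
c\le\E[w|X]\le C,\qquad \big|\E[1-w\alpha_0|X]\big|\le Ch^2,\label{eq:k1}\\
\big|\E[w\Delta^j|X]\big|\le Ch^2H^j\quad(j=1,2),\qquad \E[w\alpha_0\Delta]=h^2B_t+o(h^2),\label{eq:k2}\\
\E[w(e^2+|e|^q)\,|\,X]\le C,\qquad h\,\E[(w\alpha_0e)^2]\to V_t.\label{eq:k3}
\end{gather}
\end{lemma}

\subsection{Stage 1}

Put
\[
\eps=\sqrt{\frac{\ln(2p)}{nh}}+h^2,\qquad Q=\E[f(t|X)b(X)b(X)'].
\]
Writing $\ln(2p)$ for $\ln p$ changes only constants and allows $p=1$.

\begin{assumption}[Bounded dictionary]\label{a:dict}
$|b_j(x)|\le C$ for all $j$ and $x$.
\end{assumption}

\begin{assumption}[Dense regime]\label{a:dense}
For each $n$ there is $\bar\rho$ with $|\bar\rho|_1\le C$ and $\|\alpha_0-b'\bar\rho\|^2\le C\eps$.
\end{assumption}

\begin{assumption}[Sparse regime]\label{a:sparse}
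There are constants $\xi>0$ and $k>3$, and for each $n$ a vector $\bar\rho$ with support $J$, such that
\[
|J|\le C\eps^{-2/(1+2\xi)},\qquad\|\alpha_0-b'\bar\rho\|\le C\eps^{2\xi/(1+2\xi)},
\]
and $\delta'Q\delta\ge c|\delta_J|_2^2$ whenever $|\delta_{J^c}|_1\le k|\delta_J|_1$.
\end{assumption}

This follows from the original sparse assumption by taking its largest permitted sparsity level. As usual, the restricted eigenvalue is understood to be bounded below uniformly in $n$. We have dropped the conditions on the nonsingularity and largest eigenvalue of $Q$, on $|\bar\rho|_1$, and on the population Lasso.

\begin{assumption}[Regularization]\label{a:reg}
$r=a_n\eps$ with $a_n\to\infty$.
\end{assumption}

Define an exponent $\theta$ and a rate $\nu$ by
\[
\text{dense:}\quad\theta=\tfrac12,\quad\nu=\sqrt r;
\qquad\qquad
\text{sparse:}\quad\theta=\frac{2\xi}{1+2\xi},\quad\nu=a_n\eps^\theta .
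\]
These are the rates used in Appendix B of \citet{klosin}. The Lasso controls the weighted sample norm $\|g\|_n^2=\Pn[wg^2]$, and the next lemma converts it to the population norm.

\begin{lemma}[Comparison of norms]\label{lem:compare}
Suppose Assumptions~\ref{a:id} and~\ref{a:dict} and Condition R hold, and $\eps\to0$. With high probability,
\[
\|b'\delta\|\le C\|b'\delta\|_n+C\eps\ln(1/\eps)\,|\delta|_1\qquad\text{for all }\delta\in\R^p.
\]
\end{lemma}

\begin{lemma}[Lasso rate in both regimes]\label{lem:rate}
Suppose Assumptions~\ref{a:id}, \ref{a:dict}, \ref{a:reg}, one of Assumptions~\ref{a:dense} and~\ref{a:sparse}, and Condition R hold, and $\nu\to0$. With high probability, \eqref{eq:lasso} has a minimizer and $\|\hat\alpha_\ell-\alpha_0\|\le C\nu$.
\end{lemma}

\begin{assumption}[Regression rate]\label{a:gamma}
For each $\ell$, $\|\hat\gamma_\ell-\gamma_0\|=O_p(n^{-d_\gamma})$ with $d_\gamma>\frac25(1-\theta)$.
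\end{assumption}

The threshold is $\frac15$ in the dense regime and $\frac25-\frac{4\xi}{5+10\xi}$ in the sparse regime, exactly as in the original. There it is derived by setting $h=n^{-1/5}$ and disregarding the factors $\ln p$ and $a_n=\ln\ln n$. The next condition makes this convention precise and also allows smaller bandwidths.

\begin{condG}[Growth]
$nh^5=O(1)$, $\ a_n\ln(2p)=n^{o(1)}$, and $\nu\to0$.
\end{condG}

If $h\asymp n^{-\kappa}$ with $\frac15\le\kappa<1$, the last requirement follows from the second. The original theorem is printed with only $h\to0$ and $nh\to\infty$. Section~\ref{sec:examples} shows that those two conditions alone do not suffice.

\begin{corollary}\label{cor:product}
Add Assumption~\ref{a:gamma} and Condition G to the hypotheses of Lemma~\ref{lem:rate}. Then, for each $\ell$,
\begin{equation}\label{eq:product}
\|\hat\alpha_\ell-\alpha_0\|+\|\hat\gamma_\ell-\gamma_0\|+\sqrt{nh}\,\|\hat\alpha_\ell-\alpha_0\|\,\|\hat\gamma_\ell-\gamma_0\|\xrightarrow{p}0.
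\end{equation}
\end{corollary}

The three lemmas are proved in Appendix~\ref{app:one} and the corollary in Appendix~\ref{app:rates}.

\subsection{Stage 2}

\begin{theorem}[Asymptotic normality]\label{thm:main}
Suppose Assumptions~\ref{a:id}, \ref{a:dict}, \ref{a:reg}, \ref{a:gamma}, one of Assumptions~\ref{a:dense} and~\ref{a:sparse}, and Conditions R and G hold, with $h\to0$ and $nh\to\infty$. Then
\[
\sqrt{nh}\,(\hat\beta_t-\beta_t-h^2B_t)\xrightarrow{d}N(0,V_t),\qquad\hat V_t\xrightarrow{p}V_t .
\]
The estimator is also asymptotically linear:
\begin{equation}\label{eq:linear}
\sqrt{nh}\,(\hat\beta_t-\beta_t)=\sqrt{\frac hn}\sum_{i=1}^n\psi(W_i,\beta_t,\gamma_0,\alpha_0)+o_p(1).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:normal}. It uses Stage 1 only through \eqref{eq:product}, so larger dictionaries are allowed whenever \eqref{eq:product} still holds.

\section{Examples}\label{sec:examples}

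\paragraph{The simulation design} In the design of \citet{cl} and \citet{klosin}, $t=0$ and $e$ is standard normal and independent of $(T,X)$. The density $f(\cdot|x)$ is normal with a fixed variance and a mean in $[0,1]$. Also $\Delta=(1.2+X_1)T+T^2$, and $X_1$ and $\gamma_0(0,X)$ are normal. Condition R holds with $H(x)=1+|x_1|$.

\paragraph{Why a growth condition is needed} Take no covariates, $b=1$, $t=0$, $T$ uniform on $[-1,1]$, and $Y=T^4+e$ with $e$ an independent standard normal. Use the Epanechnikov kernel, $\hat\gamma_\ell=\gamma_0=0$, $a_n=\ln\ln n$ and $h=n^{-1/10}$. Every hypothesis of the theorem holds except $nh^5=O(1)$, and $\beta_t=B_t=0$.

Here $\hat\alpha_\ell=(1-r)/\Pn[w]\xrightarrow{p}2$. The average of $wY$ over a fold has mean $\frac12h^4\int u^4K$ and standard deviation $O((nh)^{-1/2})=o(h^4)$. Hence $\hat\beta_t/h^4\xrightarrow{p}\int u^4K>0$, and $\sqrt{nh}\,\hat\beta_t$ diverges like $n^{1/20}$.

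The growth of $a_n$ and $p$ must be limited as well. Once $r$ exceeds the bound on the dictionary, $\hat\rho=0$ and no debiasing takes place.

\section{Conclusion}\label{sec:conclusion}

Klosin's theorem follows from a one-sided comparison of norms, one Lasso basic inequality, and one three-term identity. The same argument serves both regimes and every $\xi>0$. It gives the limit law and the consistency of the variance estimator together, for the untrimmed estimator.

\appendix

\section{Stage 1}\label{app:one}

We use two classical bounds on the average $\bar Z$ of $m$ independent copies of $Z$. For $s>0$,
\[
\Pr(|\bar Z-\E Z|>s)\le
\begin{cases}
2\exp(-ms^2/2)&\text{if }|Z|\le1\quad\text{(Hoeffding)},\\[3pt]
2\exp\{-ms^2/(2\operatorname{Var}Z+2Ms/3)\}&\text{if }|Z-\E Z|\le M\quad\text{(Bernstein)}.
\end{cases}
\]

\begin{proof}[\textbf{Proof of Lemma \ref{lem:kernel}}]
By the symmetry of $K$,
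\[
\E[w\Delta^j|X]-F_j(t,X)=\tfrac12\int K(u)\{F_j(t+hu,X)+F_j(t-hu,X)-2F_j(t,X)\}\,du .
\]
The term in braces is at most $CH^jh^2u^2$ in absolute value, by Taylor's theorem if $t\pm hu\in\mathcal N$ and by the bound on $|F_j|$ otherwise. Since $F_0(t,X)=f(t|X)\in[c,C]$ and $F_1(t,X)=F_2(t,X)=0$, the inequalities in \eqref{eq:k1} and \eqref{eq:k2} follow. For $j=1$, the term in braces divided by $h^2$ tends to $u^2(f\,\partial_t^2\gamma_0+2\,\partial_t\gamma_0\,\partial_tf)$. Dominated convergence gives the expansion in \eqref{eq:k2}.

The inequality in \eqref{eq:k3} follows from part 2 of Condition R and $e^2\le1+|e|^q$. For the same reason $\sigma^2f$ is bounded, so dominated convergence gives
\[
h\,\E[(w\alpha_0e)^2]=\E\Big[\alpha_0^2\int K(u)^2\sigma^2(t+hu,X)f(t+hu|X)\,du\Big]\to V_t.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:compare}}]
By scaling we may assume $|b_j|\le1$ and $|\delta|_1=1$. Let $\Lambda=\lceil4\ln(1/\eps)\rceil$. Let $u$ range over those of $1,\frac12,\frac14,\dots$ that are at least $\eps$; there are at most $\Lambda$ such values. Put $m_u=\Lambda/u^2$. Let $\mathcal G_u$ be the set of averages of $m_u$ of the functions $\pm b_j$, with repetition allowed, so that $|\mathcal G_u|\le(2p)^{m_u}$.

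\emph{A union bound.} For a fixed set $\mathcal S$, the variable $Z=hw\one\{X\in\mathcal S\}/\sup K$ lies in $[0,1]$. Hence $\E\exp(-Z)\le1-\E Z/2\le\exp(-\E Z/2)$. By Markov's inequality applied to $\exp(-N\Pn Z)$, we have $\E Z\le2\Pn Z+2s/N$ except with probability $\exp(-s)$. Also $\E Z\ge chP_X(\mathcal S)$ by \eqref{eq:k1}. Take $s=2m_u\ln(2p)$ and $\mathcal S=\{|\tilde g|>2u\}$. Then
\begin{equation}\label{eq:sets}
P_X(|\tilde g|>2u)\le C\,\Pn[w\one\{|\tilde g|>2u\}]+Cm_u\eps^2\qquad\text{for all $u$ and all }\tilde g\in\mathcal G_u,
\end{equation}
except with probability $\sum_u(2p)^{-m_u}\le2^{1-\Lambda}\to0$. Moreover $\Pn[w]\le C$ with high probability, since its mean is bounded and its variance is $O(1/(nh))$. Fix a sample with these two properties.

\emph{Sampling.} Given $g=b'\delta$, let $\tilde g\in\mathcal G_u$ be the average of $m_u$ independent draws, each equal to $\operatorname{sign}(\delta_j)b_j$ with probability $|\delta_j|$. At each $x$, Hoeffding's inequality gives $|\tilde g(x)-g(x)|\le u$ except with probability $2\exp(-\Lambda/2)\le2\eps^2$. Therefore
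\[
\one\{|g(x)|>3u\}-2\eps^2\ \le\ \Pr\nolimits_{\tilde g}\big(|\tilde g(x)|>2u\big)\ \le\ \one\{|g(x)|>u\}+2\eps^2 .
\]
Averaging \eqref{eq:sets} over $\tilde g$ gives
\begin{equation}\label{eq:levels}
P_X(|g|>3u)\le C\,\Pn[w\one\{|g|>u\}]+C\Lambda\eps^2/u^2 .
\end{equation}

\emph{Summing the levels.} For $|y|\le1$,
\[
y^2\le36\eps^2+36\sum_uu^2\one\{|y|>3u\},\qquad\sum_uu^2\one\{|y|>u\}\le\tfrac43y^2 .
\]
The first holds because some $u$ lies in $[|y|/6,|y|/3)$ when $|y|>6\eps$. The second is a geometric sum. Multiplying \eqref{eq:levels} by $u^2$ and summing thus gives $\|g\|^2\le C\|g\|_n^2+C\Lambda^2\eps^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:rate}}]
In both regimes $\eps^\theta=o(\nu)$, so $\eps\to0$, and $r\le\nu\le a_n\eps^\theta$. Put $S=\Pn[(1-w\alpha_0)b]$. Up to a term free of $\rho$, the objective in \eqref{eq:lasso} is
\[
\|b'\rho-\alpha_0\|_n^2-2S'\rho+2r|\rho|_1 .
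\]

\emph{The noise.} With high probability,
\begin{equation}\label{eq:noise}
\|b'\bar\rho-\alpha_0\|_n\le\nu\qquad\text{and}\qquad|S|_\infty\le r/2 .
\end{equation}
The first bound follows from Markov's inequality, since $\E\|b'\bar\rho-\alpha_0\|_n^2\le C\eps^{2\theta}=o(\nu^2)$ by \eqref{eq:k1}. For the second, \eqref{eq:k1} gives $|\E S_j|\le Ch^2\le r/4$. Both the absolute value and the variance of $(1-w\alpha_0)b_j$ are at most $C/h$. Since $r\le1$, Bernstein's inequality gives
\[
\Pr(|S-\E S|_\infty>r/4)\le2p\exp(-cnhr^2)\le(2p)^{1-ca_n^2}\to0 .
\]

\emph{The basic inequality.} Under \eqref{eq:noise} the displayed objective is at least $r|\rho|_1$, so a minimizer $\hat\rho$ exists. Let $\delta=\hat\rho-\bar\rho$ and $D=\nu+\|b'\delta\|$. Comparing the objective at $\hat\rho$ and at $\bar\rho$,
\[
\|b'\hat\rho-\alpha_0\|_n^2+r|\delta|_1
\le\nu^2+2r\big(|\delta|_1+|\bar\rho|_1-|\hat\rho|_1\big)
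\le\nu^2+4r\sum_j\min(|\bar\rho_j|,|\delta_j|).
\]
In the dense regime the last term is at most $4r|\bar\rho|_1\le C\nu^2$. In the sparse regime it is at most
\[
4r|\delta_J|_1\le C\nu D+\frac4{k+1}\,r|\delta|_1 .
\]
Indeed, either $|\delta_J|_1\le|\delta|_1/(k+1)$, or $\delta$ lies in the cone of Assumption~\ref{a:sparse}. In the latter case $r|\delta_J|_1\le r\sqrt{|J|}\,|\delta_J|_2\le C\nu\|b'\delta\|$, because $r\sqrt{|J|}\le C\nu$ and $\delta'Q\delta\le C\|b'\delta\|^2$.

Since $k>3$, the multiple of $r|\delta|_1$ is absorbed by the left side. Using $\|b'\delta\|_n\le\|b'\hat\rho-\alpha_0\|_n+\nu$ and $\nu\le D$, we obtain in both regimes
\[
\|b'\delta\|_n^2+r|\delta|_1\le C\nu D .
\]

\emph{Conclusion.} Insert this bound into Lemma~\ref{lem:compare}, and use $\eps\nu/r\le\eps^\theta$:
\[
D\le C\sqrt{\nu D}+C\eps^\theta\ln(1/\eps)\,D .
\]
The last coefficient tends to zero, so $D\le C\nu$. Finally, $\|b'\hat\rho-\alpha_0\|\le\|b'\delta\|+C\eps^\theta\le D$.
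\end{proof}

\section{Justification of rates}\label{app:rates}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:product}}]
Both errors tend to zero in probability, by Lemma~\ref{lem:rate} and Assumption~\ref{a:gamma}. The condition $nh^5=O(1)$ gives $\eps\le C\sqrt{\ln(2p)/(nh)}$ and $nh\le Cn^{4/5}$. Hence
\[
\sqrt{nh}\,\nu\,n^{-d_\gamma}\le Ca_n(\ln2p)^{\theta/2}(nh)^{(1-\theta)/2}n^{-d_\gamma}\le n^{\frac25(1-\theta)-d_\gamma+o(1)}\to0.\qedhere
\]
\end{proof}

\section{Normality Proof}\label{app:normal}

We use Lyapunov's theorem in the following form. If $z_1,\dots,z_n$ are independent and centered for each $n$, with $\sum_i\E z_i^2\to V$ and $\sum_i\E|z_i|^q\to0$ for some $q>2$, then $\sum_iz_i\xrightarrow{d}N(0,V)$.

Let $\E_\ell$ denote expectation given the observations outside $I_\ell$. If $Z_n\ge0$ and $\E_\ell Z_n\xrightarrow{p}0$, then $Z_n\xrightarrow{p}0$, because $\Pr(Z_n>s)\le\E\min(1,\E_\ell Z_n/s)$.

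\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
For $i\in I_\ell$ put $\hat z_i=\sqrt{h/n}\,\psi(W_i,\beta_t+h^2B_t,\hat\gamma_\ell,\hat\alpha_\ell)$. Then
\[
\sqrt{nh}\,(\hat\beta_t-\beta_t-h^2B_t)=\sum_i\hat z_i,\qquad
\hat V_t=\sum_i\hat z_i^2-\frac1n\Big(\sum_i\hat z_i\Big)^2 .
\]
It therefore suffices to prove
\begin{equation}\label{eq:goal}
\sum_i\hat z_i\xrightarrow{d}N(0,V_t),\qquad\sum_i\hat z_i^2\xrightarrow{p}V_t .
\end{equation}
Call an array \emph{negligible} if its sum and its sum of squares both tend to zero in probability. By Slutsky's lemma and the triangle inequality in $\ell_2$, adding a negligible array does not affect \eqref{eq:goal}. Since $L$ is fixed, negligibility can be checked one fold at a time.

On fold $\ell$ put $G=\hat\gamma_\ell-\gamma_0$ and $A=(\hat\alpha_\ell-\alpha_0)\one\{hH\le1\}$. The indicator equals one at every $X_i$, except with probability at most $nh^5\E[H^5\one\{hH>1\}]\to0$. Outside that event, $Y-\hat\gamma_\ell=e+\Delta-G$ gives
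\begin{equation}\label{eq:three}
\hat z_i=\sqrt{h/n}\,\big(w\alpha_0e+R-wAG\big)(W_i),
\end{equation}
where
\[
R=(\gamma_0-\beta_t)+(w\alpha_0\Delta-h^2B_t)+(1-w\alpha_0)G+w(e+\Delta)A .
\]

\emph{The first term satisfies \eqref{eq:goal}.} The variables $z_i=\sqrt{h/n}\,(w\alpha_0e)(W_i)$ are independent and centered. By \eqref{eq:k3} and $hw\le C$,
\[
\sum_i\E z_i^2\to V_t,\qquad\lambda_n:=\sum_i\E|z_i|^q\le C(nh)^{1-q/2}\to0 .
\]
Lyapunov's theorem gives the normal limit. Since $2<q\le4$, the mean of $\sum_iz_i^2\one\{|z_i|>1\}$ and the variance of $\sum_iz_i^2\one\{|z_i|\le1\}$ are both at most $\lambda_n$. Hence $\sum_iz_i^2\xrightarrow{p}V_t$.

\emph{The second term is negligible.} Under $\E_\ell$ the functions $A$ and $G$ are fixed and the observations in $I_\ell$ are independent. Condition further on $X$, and use Lemma~\ref{lem:kernel} with $\E[we|X]=0$, $hw^2\le Cw$ and $h^2H^2A^2\le A^2$. This gives
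\[
|\E_\ell R|\le o(h^2)+Ch^2\big(\|G\|+\|A\|\,\|H\|\big),\qquad
h\,\E_\ell R^2\le C\big(h+\|G\|^2+\|A\|^2\big).
\]
Let $\eta_i=\sqrt{h/n}\,R(W_i)$. Both $\E_\ell\sum_{i\in I_\ell}\eta_i^2$ and $\E_\ell\big[(\sum_{i\in I_\ell}\eta_i)^2\big]$ are at most
\[
h\,\E_\ell R^2+nh\,(\E_\ell R)^2,
\]
which tends to zero in probability by \eqref{eq:product} and $nh^5=O(1)$.

\emph{The third term is negligible.} By \eqref{eq:k1}, the Cauchy--Schwarz inequality and \eqref{eq:product},
\[
\E_\ell\sum_{i\in I_\ell}\sqrt{h/n}\,\big|(wAG)(W_i)\big|\le C\sqrt{nh}\,\|A\|\,\|G\|\xrightarrow{p}0 .
\]
The $\ell_1$ norm of an array bounds both the absolute value of its sum and its $\ell_2$ norm. This proves \eqref{eq:goal}.

Finally, the same argument with $A=G=0$ applies to $\sqrt{h/n}\sum_i\psi(W_i,\beta_t+h^2B_t,\gamma_0,\alpha_0)$. This sum and $\sum_i\hat z_i$ therefore both equal $\sum_iz_i+o_p(1)$, and subtracting one from the other gives \eqref{eq:linear}.
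\end{proof}

\end{document}
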